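# Two Steps of the Context Staircase: Completeness and Low-Degree Optimality of First-Order Signatures in Additive Token Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Token embeddings trained from small initialization have been observed to absorb low-order label statistics, called signatures, before high-order ones. We ask how many of these orders a learner needs. In our tasks, $L$ tokens are drawn independently and uniformly from a vocabulary of size $V$, and a label from a fixed finite set depends on the sum of their random latent features.

For fixed $L\ge3$ and a feature law with positive density, first-order signatures span all token features used by every such task, in the large-vocabulary limit, if and only if the Fourier transform of the law has no zeros. In that case a nearly linear number of samples in $V$ gives any fixed accuracy.

For scalar Gaussian features, $V^c\le L\le V^{1-c}$, and a continuous noisy link of generative exponent $k\ge2$, we locate a threshold at
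$$n=V\cdot\min(L,V/L)^{k-2}$$
samples. A polylogarithmic factor above it, gradient flow makes the latent features linearly decodable from the embeddings. This holds for a network with quadratic activation, centered embeddings, a frozen output layer and quasi-polynomially small initialization. A polynomial factor below it, no predictor of degree $V^{o(1)}$ in the labels improves on a constant prediction by more than $o(1)$, whichever signature orders it uses.

## 1 Introduction

A language model must infer a vector for each token from examples in which that token is mixed with many others. Classical embedding methods use only pairwise counts for this purpose (Levy and Goldberg, 2014). A neural network can draw on the joint statistics of the whole context. Does it need them to learn its embeddings?

Yao, Hang and Xu (2026) organize these statistics into *probability signatures*. The order-$m$ label signature of a token is the joint law of the label and $m$ context tokens, given that token. They show that each order contributes a term to the embedding gradient and that small initialization suppresses the high orders. In their experiments the orders appear in the embedding geometry progressively, which they call the *Context Staircase*. They suggest that this ordering may be a useful bias, while noting that it delays learning in modular addition.

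Their analysis concerns the population gradient, and leaves open what the low orders contain and how much data each order requires. An order-$m$ signature is a tensor with about $V^{m+1}$ entries. If good embeddings needed many steps of the staircase, large vocabularies could make them very expensive to learn.

We answer these questions for tasks whose label depends on a sum of latent token features. This class includes the feed-forward model of Yao et al. used as a teacher, with random embeddings and a fixed label set. The decisive statistic turns out to be the first-order signature, which involves two tokens and the label.

Our main contributions are the following.

1. **Completeness.** At fixed context length, for feature laws with positive density, we characterize when the first-order signature contains every token feature of every task. The only obstruction is a zero of the Fourier transform, as in modular addition (Theorem 1). Without it, $n\gg V\log V$ samples give any fixed accuracy (Theorem 2).

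2. **Dependence on context length.** For scalar Gaussian features, polynomially growing $L$, and a continuous noisy link of exponent $k\ge2$, put $\ell=\min(L,V/L)$. Gradient flow on the embeddings of a centered quadratic network with frozen output layer succeeds from $\tilde O(V\ell^{k-2})$ samples. Its leading direction is a Hermite polynomial of the latent feature for short contexts and is linear for long ones (Theorem 3).

3. **Optimality.** In the same setting, predictors of degree $V^{o(1)}$ need $V^{1-o(1)}\ell^{k-2}$ samples, even with signatures of all orders (Theorem 4). For $k\ge3$ the hardest context length is therefore about $\sqrt V$.

4. **Order of the first two steps.** In that setting the zeroth-order signature is dominated by sampling noise until about $V\ell^{k-1}$ samples, so it becomes visible after the first-order one (Proposition 2).

## 2 Related Work

**Embedding geometry and data statistics.** Levy and Goldberg (2014) relate word embeddings to a factorization of co-occurrence statistics. Karkada et al. (2026) and Nava and Wyart (2026) derive geometric structure from the spectra of such matrices. Wang (2026) relates embedding distances to distributional dissimilarity when the prediction loss is small. Our question is whether pairwise statistics lose anything against higher-order ones when the target is nonlinear.

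**Ordered learning.** Refinetti et al. (2023) and Bardone et al. (2026) study networks that learn statistics of increasing order. Chen et al. (2024) and Zhang et al. (2025) analyze staged dynamics under small initialization. We analyze only the early phase of training, but with finite data and a growing vocabulary.

**Single-index models.** With dense Gaussian inputs in dimension $V$, the threshold in the statistical-query and low-degree frameworks is $V^{k/2}$, where $k\ge2$ is the generative exponent (Damian et al., 2024). Bruna et al. (2023) and Joshi et al. (2025) treat other input laws. Our inputs are sparse count vectors, and our threshold is polynomially below $V^{k/2}$ when $k\ge3$ and $L$ is polynomially far from $\sqrt V$. Cornacchia et al. (2025) show that a random shift of constant size makes single-index models easy. A vanishing shift of this kind drives our long-context regime. The label-weighted second-moment matrix that we use is classical; see Mondelli and Montanari (2019).

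**Tensor estimation and lower bounds.** Known efficient methods for completing general order-$L$ tensors use about $V^{L/2}$ entries, and parity-like instances give evidence of hardness (Barak and Moitra, 2016). Closest to Theorem 2 is the work of Yu and Xi (2022). They collapse a low-rank tensor to matrices and reach nearly linear sample size, given weight vectors that are not orthogonal to any latent factor. We use the same collapse and determine when it is lossless for additive tasks, without a rank assumption. Our lower bound uses the cumulant method of Schramm and Wein (2022) and the classical diagram expansion for Gaussian functionals (Taqqu, 1977).

## 3 Preliminary

### 3.1 Prediction Problem

The vocabulary is $\mathcal V=\{1,\dots,V\}$, and the label set $\mathcal Y$ is finite and fixed. Each token $\alpha$ has a hidden feature $\xi_\alpha$, drawn once. An input $X=(x_1,\dots,x_L)$ has independent uniform tokens. The learner receives $n$ samples $(X_i,y_i)$, independent given the features. We write *whp* for probability tending to one as $V\to\infty$, over the features, samples and initialization.

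**Task 1 (fixed context).** Let $\mathbb G$ be $\mathbb R^r$ or a finite abelian group, and fix $L\ge3$. The features are i.i.d. from a law $\mu$ with everywhere positive density for Lebesgue or counting measure. For a measurable link $p$,
$$y\sim p(\cdot\mid \xi_{x_1}+\dots+\xi_{x_L}).$$

**Task 2 (growing context).** Fix $c\in(0,1/2)$. Let $V^c\le L\le V^{1-c}$, and let $n$ be at most polynomial in $V$. The features are i.i.d. $\mathcal N(0,1)$, and
$$y\sim p(\cdot\mid z),\qquad z=L^{-1/2}(\xi_{x_1}+\dots+\xi_{x_L}).$$
The link is fixed, continuous and nonconstant. It is also *noisy*, meaning that $p(\nu\mid z)\ge p_0>0$ for all $\nu,z$.

Let $\zeta\sim\mathcal N(0,1)$, and let $\mathrm{He}_m$ be the monic Hermite polynomials. For Task 2 define
$$b_m(\nu)=\mathbb E[p(\nu\mid\zeta)\mathrm{He}_m(\zeta)],\qquad q_\nu=b_0(\nu),\qquad \ell=\min(L,V/L),\qquad \theta=\frac{(\log V)^2}{\ell}.$$
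The *generative exponent* $k$ is the least $m\ge1$ with $b_m\ne0$. Every value occurs: take two labels, with $p(1\mid z)-\frac12$ a small nonzero multiple of $\mathrm{He}_k(\sqrt2z)e^{-z^2/2}$. Implicit constants may depend on the link and on $c$.

### 3.2 Token-conditioned Signatures

Following Yao et al. (2026), the order-$m$ label signature is
$$\varphi^{y;m}_\alpha(\nu,\beta_1,\dots,\beta_m)=\mathbb P(y=\nu,\ x_2=\beta_1,\dots,x_{m+1}=\beta_m\mid x_1=\alpha),$$
with the features held fixed. We store the first order as matrices $\Phi_\nu=(\varphi^{y;1}_\alpha(\nu,\beta))_{\alpha,\beta}$. Their unbiased estimates are
$$\hat\Phi_\nu=\frac{V}{nL(L-1)}\sum_{i=1}^n\mathbf 1[y_i=\nu]\sum_{s\ne s'}e_{x_{i,s}}e_{x_{i,s'}}^\top .$$

### 3.3 Model and Parameter Initialization

Let $P=I-\mathbf 1\mathbf 1^\top/V$ and $a(X)=L^{-1/2}P\sum_se_{x_s}$. Then $\mathbb E\,aa^\top=P/V$ and $|a|^2\le L$. Write $a_i=a(X_i)$.

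The embedding matrix $W\in\mathbb R^{d\times V}$ has rows $w_j$ and columns $w^E_\alpha$. For Task 2 we use the logits
$$f(X)=\log\hat q+\sum_{j=1}^d u_j\langle w_j,a(X)\rangle^2, \tag{1}$$
where $\hat q$ is the vector of empirical label frequencies. This is the feed-forward model of Yao et al. with quadratic activation, modified by centering and scaling the embeddings and adding a fixed bias.

The output vectors $u_j$ are frozen. Each of $\pm e_\nu$, $\nu\in\mathcal Y$, appears $d_0$ times, for a fixed $d_0\ge k-1$. The entries of $W$ start i.i.d. $\mathcal N(0,\varepsilon^2)$ and follow the gradient flow of the average cross-entropy on the sample.

### 3.4 Main Result

**Proposition (completeness, informal).** *In Task 1, if the Fourier transform of $\mu$ has no zeros, signatures above order one contain no new token features.*

Averaging over the remaining context convolves the link with the law of a sum. Such a convolution weakens frequencies, but erases them only at zeros of the Fourier transform.

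**Proposition (threshold, informal).** *In Task 2 with $k\ge2$, first-order signatures reveal the features at about $V\ell^{k-2}$ samples, and low-degree methods cannot do polynomially better.*

Two effects compete here. A longer context dilutes each token. It also amplifies the chance imbalance of a finite vocabulary, which shifts $z$ by about $\sqrt{L/V}$. The effects balance at $L=\sqrt V$.

## 4 Completeness of First-Order Signatures

### 4.1 A Fourier Criterion

In Task 1, put $F_\nu(s_1,\dots,s_L)=p(\nu\mid s_1+\dots+s_L)$. Integrating out all but $m+1$ variables against $\mu$ gives the *limiting order-$m$ signature*, the large-vocabulary form of $V^m\varphi^{y;m}$.

For $m=1$ this is a symmetric kernel $K_\nu$, which we regard as an operator on $L^2(\mu)$. Let $\mathcal W$ be the closed span of the ranges of the $K_\nu$. It is the space of token features visible at first order.

**Theorem 1.** *Consider Task 1.*

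*(i) If the Fourier transform $\hat\mu$ has no zeros, then $F_\nu\in\mathcal W^{\otimes L}$ for every link and label. Hence every limiting order-$m$ signature lies in $\mathcal W^{\otimes(m+1)}$.*

*(ii) If $\hat\mu$ has a zero, there is a nonconstant link whose limiting signatures of orders $0,\dots,L-2$ are all constant.*

Part (i) covers nondegenerate Gaussian features of any dimension. It also explains the role of the modulus in modular addition. Let $\mu$ be the law of a uniform element of $\{1,\dots,N\}$ modulo $M$, with $N\ge M$. For $j\not\equiv0$, $\hat\mu(j)$ vanishes exactly when $M\mid jN$. Thus first order is complete for all links exactly when $\gcd(M,N)=1$. In the slow case $M\mid N$ observed by Yao et al., every nontrivial coefficient vanishes.

### 4.2 Learning from Nearly Linear Data

Let $v_1,\dots,v_d$ be the leading left singular vectors of the concatenated matrix $[\hat\Phi_\nu]_{\nu\in\mathcal Y}$, scaled to length $\sqrt V$. Embed token $\alpha$ as $(v_j(\alpha))_{j\le d}$ and predict
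$$\hat p(\nu\mid X)=\sum_{j_1,\dots,j_L}\hat c_{\nu,j_1\dots j_L}\prod_{s=1}^L v_{j_s}(x_s).$$
Each coefficient is the mean of $\mathbf 1[y=\nu]\prod_sv_{j_s}(x_s)$ over a second sample of size $n$.

**Theorem 2.** *Consider Task 1 with $\hat\mu$ nowhere zero. For every $\tau>0$ there is a dimension $d=d(\tau,p,\mu,L)$ such that, if $n/(V\log V)\to\infty$, then whp*
$$\sum_\nu\mathbb E_X\big(\hat p(\nu\mid X)-\mathbb P(y=\nu\mid X)\big)^2\le\tau .$$

The exponent of $V$ is one, however nonlinear the link. The cost of nonlinearity is hidden in the dependence on $L$, which we now determine for Task 2.

## 5 Signature-Aligned Dynamics with Growing Context

### 5.1 Gradient-Flow Analysis

Near $W=0$, a row with $u_j=\pm e_\nu$ obeys $\dot w_j=\pm\frac2V\hat M_\nu w_j$ up to cubic terms, where
$$\hat M_\nu=\frac Vn\sum_{i=1}^n(\mathbf 1[y_i=\nu]-\hat q_\nu)\,a_ia_i^\top .$$
Its population counterpart, with $q_\nu$ in place of $\hat q_\nu$, is
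$$(L-1)\,P\Phi_\nu P+P\,\mathrm{diag}\big(\varphi^{y;0}_\alpha(\nu)-q_\nu\big)P. \tag{2}$$
Only signatures of orders zero and one enter.

To describe this matrix, define vectors $\psi_j\in\mathbb R^V$ and numbers $A_j,g_m$ by
$$\psi_j(\alpha)=\frac{\mathrm{He}_j(\xi_\alpha)}{\sqrt{j!\,V}},\qquad A_j=\frac1V\sum_\alpha\mathrm{He}_j(\xi_\alpha),\qquad \sum_{m\ge0}g_ms^m=\Big(\sum_{j\ge0}\frac{A_js^j}{j!}\Big)^{L-2}.$$
In particular $g_0=1$, and $A_1=\bar\xi$ is the mean feature.

**Proposition 1.** *In Task 2 with $k\ge2$, let*
$$S=L^{1-k/2}\sum_{i,j\ge1,\ i+j\le k}\frac{g_{k-i-j}}{\sqrt{i!\,j!}}\,\psi_i\psi_j^\top .$$
*If $n\ge V\log V$, then whp, for every $\nu$,*
$$\|\hat M_\nu-b_k(\nu)S\|=O\Big(V^{-c/3}\ell^{-(k-2)/2}+\sqrt{V\log V/n}\Big).$$

### 5.2 Recovery and Embedding Geometry

We call two vectors *aligned* if their cosine has absolute value $1-o(1)$.

**Theorem 3.** *Consider Task 2 with $k\ge2$ and the network (1). Put $C=4k^2+4$, and assume*
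$$n\ge V\ell^{k-2}(\log V)^C,\qquad 0<\varepsilon\le e^{-(\log V)^C}.$$
*There is a deterministic time $t_*\le V\ell^{(k-2)/2}(\log V)^C$ at which the following hold whp.*

*(i) Some $\lambda\in\mathbb R^d$ satisfies $V^{-1}\sum_\alpha(\langle\lambda,w^E_\alpha\rangle-\xi_\alpha)^2=o(1)$. With $\hat z=\lambda^\top Wa(X)$,*
$$\mathbb E_X|p(\cdot\mid\hat z)-p(\cdot\mid z)|^2=o(1).$$

*(ii) If $L\le V^{1/2-c}$, every row with $\langle u_j,b_k\rangle>0$ is aligned with $\psi_{\lfloor k/2\rfloor}+\psi_{\lceil k/2\rceil}$.*

*(iii) If $L\ge V^{1/2+c}$, every row with $\langle u_j,b_k\rangle\,\bar\xi^{\,k-2}>0$ is aligned with $\psi_1$.*

*Moreover, if $b_k(\nu)\ne0$, then whp $\psi_1$ is within $o(1)$ of the span of the $k-1$ eigenvectors of $\hat M_\nu$ with largest absolute eigenvalues.*

The last statement gives a polynomial-time algorithm. Since the span has fixed dimension, a learner who knows the link can select a predictor of any fixed accuracy by validation over a finite net.

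For $k\ge3$, short contexts produce a curved image of the latent line. With $k=4$, for example, the leading coordinate of token $\alpha$ is proportional to $\xi_\alpha^2-1$. The feature itself is then present at a much smaller amplitude, so the decoder in (i) may be large. Long contexts make the leading coordinate linear.

### 5.3 The Order of the First Two Steps

The token-dependent part of the zeroth-order signature is $m_\nu=P(\varphi^{y;0}_\alpha(\nu))_\alpha$. An unbiased estimate is
$$\hat m_\nu=\frac{V}{n\sqrt L}\sum_{i=1}^n(\mathbf 1[y_i=\nu]-q_\nu)\,a_i .$$

**Proposition 2.** *In Task 2, whp over the features,*
$$\frac{|m_\nu|^2}{\mathbb E\big[|\hat m_\nu-m_\nu|^2\mid\xi\big]}=O\Big(\frac{n\,\theta^{k-1}}V\Big).$$
*If $k=1$, $b_1(\nu)\ne0$ and $n/V\to\infty$, then $\hat m_\nu$ is whp aligned with $\psi_1$.*

For $k=1$ the first step of the staircase suffices. For $k\ge2$ and $n$ near $V\ell^{k-2}$, the first-order signature reveals the features while the zeroth-order signal-to-noise ratio is still $\tilde O(1/\ell)$. The ordering by sample size thus differs from the ordering by initialization scale.

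## 6 The Role of Higher-Order Signatures

Let $(X_0,y_0)$ be a test sample. A predictor has *degree at most $D$* if it is a sum of terms, each depending on at most $D$ training labels. Every term may depend arbitrarily on all of $X_0,\dots,X_n$.

An entry of an empirical signature of any order has degree at most one in this sense. The class therefore contains all degree-$D$ polynomials in the entire signature hierarchy.

**Theorem 4.** *Consider Task 2 with $k\ge2$. There are constants $c_1,C_1>0$ such that the following holds for large $V$. If*
$$1\le D\le c_1/\theta,\qquad n\le c_1\,V\theta^{-(k-2)}D^{-(k+1)},$$
*then every predictor $\hat p$ of degree at most $D$ and every label $\nu$ satisfy*
$$\mathbb E\big(\hat p-\mathbf 1[y_0=\nu]\big)^2\ \ge\ \mathbb E\big(q_\nu-\mathbf 1[y_0=\nu]\big)^2-C_1(D\theta)^k .$$
*The expectations include the random features.*

The true conditional probability improves on $q_\nu$ by $\operatorname{Var}p(\nu\mid\zeta)+o(1)$, which is bounded below for some $\nu$. Theorems 3 and 4 therefore match up to logarithmic factors for polylogarithmic degree, and up to $V^{o(1)}$ for degree $V^{o(1)}$.

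**Remark.** For $k\ge3$ this barrier is computational. Suppose the link is known. For any fixed accuracy, the ball of radius $2\sqrt V$ has a net of $e^{O(V)}$ candidate feature vectors $\xi'$. By Hoeffding's inequality and a union bound, least squares over the predictors $p(\cdot\mid\langle\xi',a\rangle)$ succeeds once $n/V\to\infty$.

## 7 Conclusion

For the additive tasks studied here, two steps of the Context Staircase suffice to learn the embeddings. At fixed context length, the first-order signature is complete unless the feature law has a Fourier zero. For scalar Gaussian features and growing context, it attains the best sample exponent available to low-degree predictors.

The results have three limits. The tokens are uniform and independent, and the sharp threshold concerns scalar features. Theorem 3 covers the early phase of a centered network with frozen output layer, rather than the full trajectory of the original model. Theorem 4 covers low-degree predictors, and is only evidence about general polynomial-time algorithms.

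## Appendix A. Theoretical Details

We use the matrix Bernstein inequality (Tropp, 2012) in the following form. Suppose $Z_i$ are i.i.d. $V\times V$ matrices with $\|Z_i\|$, $\|\mathbb EZ_iZ_i^\top\|$ and $\|\mathbb EZ_i^\top Z_i\|$ at most $2V$. If $n\ge V\log V$, then with probability at least $1-1/V$,
$$\Big\|\frac1n\sum_iZ_i-\mathbb EZ_1\Big\|=O\big(\sqrt{V\log V/n}\big). \tag{3}$$

### A.1 Proof of Theorem 1

Wiener's Tauberian theorem (Rudin, 1962, Chapter 7) states that if $\rho\in L^1(\mathbb G)$ has a nowhere vanishing Fourier transform, then its translates span a dense subspace of $L^1(\mathbb G)$. Consequently, a bounded $H$ with $H*\rho=0$ vanishes almost everywhere.

(i) Let $\psi\perp\mathcal W$. Since $K_\nu$ is self-adjoint, $K_\nu\psi=0$. Define the bounded function
$$H(t)=\int\psi(s)\,p(\nu\mid s+t)\,d\mu(s).$$
Then $K_\nu\psi=H*\rho$, where $\rho$ is the density of minus the sum of $L-2$ independent features. This convolution is continuous and $\mu$ has positive density, so it vanishes everywhere. Since $\hat\rho$ has no zeros, $H=0$ almost everywhere. Thus
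$$\int\psi(s_1)F_\nu(s_1,\dots,s_L)\,d\mu(s_1)=H(s_2+\dots+s_L)=0$$
almost surely. Projection onto $\mathcal W$ in the first variable therefore fixes $F_\nu$. By symmetry the same holds in every variable, so $F_\nu\in\mathcal W^{\otimes L}$. Integrating out variables preserves this property in the remaining ones.

(ii) Let $\chi$ be a character with $\int\chi\,d\mu=0$. Take two labels, with $p(1\mid s)=\frac12(1+\operatorname{Re}\chi(s))$. This link is nonconstant. Since $\chi$ turns sums into products, integrating out any one feature gives $\frac12$. ∎

### A.2 Proof of Theorem 2

In this proof, norms of functions on $\mathcal V$ and $\mathcal V^L$ refer to the uniform probability measure. For a function $g$ of features, let $\bar g$ be its evaluation on the vocabulary. Let $\Pi$ project onto the span of $v_1,\dots,v_d$.

*Sampling.* Applying (3) to each ordered pair of positions gives $\|\hat\Phi_\nu-\Phi_\nu\|=o(1)$ whp. The matrix $[\Phi_\nu]_\nu$ has entries $\mathbb P(y=\nu\mid x_1=\alpha,x_2=\beta)/V$, so its Frobenius norm is at most one. Its $(d+1)$-st singular value is therefore at most $d^{-1/2}$. By Weyl's inequality,
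$$\|(I-\Pi)\Phi_\nu\|\le d^{-1/2}+o(1). \tag{4}$$

*Finite vocabulary.* For bounded $g$,
$$(\Phi_\nu\bar g)(\alpha)=V^{-(L-1)}\sum_{\beta_2,\dots,\beta_L}F_\nu(\xi_\alpha,\xi_{\beta_2},\dots,\xi_{\beta_L})\,g(\xi_{\beta_2}).$$
Subtract $(K_\nu g)(\xi_\alpha)$, square, and take expectations. A pair of tuples contributes zero when all its indices and $\alpha$ are distinct, so the result is $O(1/V)$. With (4), whp
$$\|(I-\Pi)\overline{K_\nu g}\|\le\|g\|_\infty d^{-1/2}+o(1). \tag{5}$$
The same counting shows that $\|\bar H\|\to\|H\|_{L^2(\mu^L)}$ in probability for bounded $H$ on $\mathbb G^L$.

*Approximation.* Fix $\tau'>0$. By Theorem 1, each $F_\nu$ is within $\tau'$ in $L^2(\mu^L)$ of a finite sum of products $\prod_s(K_{\nu_s}g_s)(s_s)$ with bounded $g_s$. All factors are bounded. Applying (5) one factor at a time gives
$$\|(I-\Pi^{\otimes L})\bar F_\nu\|\le\tau'+C(\tau')d^{-1/2}+o(1).$$
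The estimates $\hat c$ are unbiased for the coefficients of $\Pi^{\otimes L}\bar F_\nu$ in an orthonormal basis, and each has variance at most $1/n$. They add an expected squared error of at most $d^L/n=o(1)$ per label. Choose $\tau'$ small and then $d$ large. ∎

### A.3 Two Lemmas for Task 2

For independent sequences $X_0,\dots,X_n$, put
$$\Delta_{ij}=\langle a_i,a_j\rangle-\mathbf 1[i=j],\qquad\delta=\sqrt L\,\bar\xi .$$
We have $z_i=\delta+\langle a_i,P\xi\rangle$, and $P\xi$ is independent of $\delta$. Given the sequences and $\delta$, the vector $(z_i)$ therefore has law $\mathcal N(\delta\mathbf 1,I+\Delta)$.

**Lemma 1.** *For every fixed $Q$ and large $V$, the event $\mathcal E=\{\delta^2\le\theta,\ \max_{i,j}|\Delta_{ij}|\le\theta\}$ has probability at least $1-V^{-Q}$.*

*Proof.* The bound on $\delta$ follows from $\delta\sim\mathcal N(0,L/V)$ and $\theta\ge(L/V)\log^2V$.

Consider the $2L$ tokens of two sequences. The probability that some token occurs more than $m_0$ times is at most $V(2L/V)^{m_0+1}$. This is below $V^{-Q'}$ for a constant $m_0=m_0(Q',c)$.

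Let $I_s$ count the earlier tokens equal to the $s$-th, truncated at $m_0$. Its mean given the past is at most $2L/V$. Using $e^x\le1+2x$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_sI_s/m_0\Big)\le\exp\big(8L^2/(m_0V)\big).$$
By Markov's inequality there are $O(L^2/V+\log V)$ equal pairs, except with probability $2V^{-Q'}$.

Each $\Delta_{ij}+L/V$ is nonnegative and at most $2/L$ times this count. Hence $|\Delta_{ij}|=O(\log V/\ell)\le\theta$. Since $n$ is polynomial, a union bound with large $Q'$ finishes the proof. ∎

A function $h$ has *rank at least $j$* if $\mathbb E[h(\zeta)\mathrm{He}_m(\zeta)]=0$ for $0\le m<j$. We write $\kappa$ for the joint cumulant.

**Lemma 2.** *Let $z\sim\mathcal N(\delta\mathbf 1,I+\Delta)$ in $\mathbb R^s$, with $\delta^2\le\theta$, all $|\Delta_{ii'}|\le\theta$, and $s\theta\le1/16$. Let $h_1,\dots,h_s$ have rank at least $j\ge1$ and $\mathbb Eh_i(\zeta)^2\le1$. Put $Z_s=(C_j(s\theta)^{j/2})^s$ for a suitable constant $C_j$. Then*
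$$\Big|\mathbb E\prod_ih_i(z_i)\Big|\le Z_s,\qquad |\kappa(h_1(z_1),\dots,h_s(z_s))|\le Z_s\sum_T\prod_{\{i,i'\}\in T}\frac{|\Delta_{ii'}|}\theta ,$$
*where $T$ ranges over the trees on $\{1,\dots,s\}$.*

*Proof.* Since $\|\Delta\|<1$, the density of $z$ relative to the standard Gaussian is square integrable. Put $\beta_{i,m}=\mathbb E[h_i(\zeta)\mathrm{He}_m(\zeta)]$, so that $|\beta_{i,m}|\le\sqrt{m!}\,\mathbf 1[m\ge j]$. Parseval's identity and the Hermite generating function give
$$\mathbb E\prod_ih_i(z_i)=\sum_{m\in\mathbb N^s}\Big(\prod_i\beta_{i,m_i}\Big)\,[t^m]\exp\Big(\delta\sum_it_i+\tfrac12t^\top\Delta t\Big),$$
where $[t^m]$ extracts a coefficient.

Expanding the exponential gives a sum over multigraphs on $\{1,\dots,s\}$. Edges carry $\Delta_{ii'}$, loops carry $\Delta_{ii}/2$, and unpaired half-edges carry $\delta$. Each multiplicity contributes an inverse factorial.

To bound the sum of absolute values, replace $\delta$ by $\sqrt\theta$ and every entry of $\Delta$ by $\theta$. The exponential becomes $\mathbb E\exp(x\sum_it_i)$ with $x=\sqrt\theta(1+\zeta)$. The resulting sum is at most
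$$\mathbb E\Big(\sum_{m\ge j}\frac{|x|^m}{\sqrt{m!}}\Big)^s\le\mathbb E\big(\sqrt2\,|x|^je^{x^2}\big)^s\le2^{s/2}\big(\mathbb E|x|^{2js}\big)^{1/2}\big(\mathbb Ee^{2sx^2}\big)^{1/2}\le Z_s .$$
The first two steps use Cauchy–Schwarz. The last uses the Gaussian moment bound and $2sx^2\le(1+\zeta^2)/4$.

The weights multiply over connected components, and the same expansion holds for every subfamily. By moment–cumulant inversion, the cumulant is the sum over connected multigraphs. Each of these contains a spanning tree. Keeping one factor $|\Delta_{ii'}|/\theta$ per tree edge in the replacement above proves the second bound. ∎

We record a consequence. Let $R$ be a fixed function of polynomial growth and rank at least $j\ge1$, with $\mathbb ER(\zeta)^2\le1$. Let $\phi(X)$ be vector-valued with $|\phi|\le1$. Then
$$\mathbb E_\xi\big|\mathbb E_X[R(z)\phi(X)]\big|^2=O(\theta^j). \tag{6}$$
Indeed, the left side equals $\mathbb E[\langle\phi(X_0),\phi(X_1)\rangle R(z_0)R(z_1)]$. On $\mathcal E$, apply Lemma 2 with $s=2$. Off $\mathcal E$, apply Cauchy–Schwarz and Lemma 1 with large $Q$. Here $\mathbb ER(z)^4$ is polynomially bounded, because $z$ given $X$ is a centered Gaussian of variance at most $L$.

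### A.4 Proof of Propositions 1 and 2

Fix $\nu$, and put $h=p(\nu\mid\cdot)-q_\nu$. Write
$$h=\sum_{m=k}^J\frac{b_m(\nu)}{m!}\mathrm{He}_m+R.$$
Apply (6) with $\phi=aa^\top/L$ in Frobenius norm, and with $\phi=a/\sqrt L$. For a large constant $J$, Markov's inequality shows that whp $R$ contributes at most $V^{-k/2}$ to the norms of (2) and $m_\nu$. This is negligible below.

By Chebyshev's inequality and elementary Gaussian bounds, the following hold whp for $1\le i,j\le J$:
$$|A_j|,\ \big|\langle\psi_i,\psi_j\rangle-\mathbf 1[i=j]\big|\le\frac{\log V}{\sqrt V},\qquad\max_\alpha|\xi_\alpha|\le\log V,\qquad|A_1|\ge\frac1{\sqrt V\log V}. \tag{7}$$
Put $\omega=\max(1,L\log V/\sqrt V)$, so that $\omega^2/L\le\theta$. For $1\le m\le J$, the binomial theorem gives
$$g_m=\sum_{t=1}^m\binom{L-2}t[s^m]\Big(\sum_{j\ge1}\frac{A_js^j}{j!}\Big)^t=O\Big(\sum_{t=1}^m\Big(\frac{L\log V}{\sqrt V}\Big)^t\Big)=O(\omega^m). \tag{8}$$
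The same bounds hold for the coefficients $g'_m$ defined with exponent $L-1$.

The identity $e^{\sqrt Lsz-Ls^2/2}=\prod_{i=1}^Le^{s\xi_{x_i}-s^2/2}$ and independence of the tokens yield
$$\mathbb E_X\Big[\frac{\mathrm{He}_m(z)}{m!}\Bigm|x_1=\alpha\Big]=L^{-m/2}\sum_{i\le m}\frac{\mathrm{He}_i(\xi_\alpha)}{i!}\,g'_{m-i}, \tag{9}$$
$$\mathbb E_X\Big[\frac{\mathrm{He}_m(z)}{m!}\Bigm|x_1=\alpha,x_2=\beta\Big]=L^{-m/2}\sum_{i+j\le m}\frac{\mathrm{He}_i(\xi_\alpha)\mathrm{He}_j(\xi_\beta)}{i!\,j!}\,g_{m-i-j}. \tag{10}$$

*Proof of Proposition 1.* By (7)–(9), the diagonal term of (2) has norm $O(\theta^{k/2})$, apart from the remainder already treated. By (10) and $P\psi_0=0$, degree $m$ contributes to the first term of (2) the matrix
$$b_m(\nu)(L-1)L^{-m/2}\sum_{i,j\ge1,\ i+j\le m}\frac{g_{m-i-j}}{\sqrt{i!\,j!}}\,P\psi_i(P\psi_j)^\top .$$
Its norm is $O(L^{1-m/2}\omega^{m-2})=O(\theta^{(m-2)/2})$. The degrees $m>k$ therefore total $O(\theta^{(k-1)/2})$.

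For $m=k$, replacing $L-1$ by $L$ and $P\psi_i$ by $\psi_i$ gives $b_k(\nu)S$. The cost is $O(\theta^{(k-2)/2}(L^{-1}+V^{-1/2}\log V))$. Since $\ell\ge V^c$, all these errors are $O(V^{-c/3}\ell^{-(k-2)/2})$.

For the sampling error, condition on $\xi$ and apply (3) to
$$Z_i=V\,T(y_i)\,a_ia_i^\top\mathbf 1[|a_i|^2\le2],$$
once with $T=\mathbf 1[\cdot=\nu]-q_\nu$ and once with $T=1$. The hypotheses hold because $\mathbb Eaa^\top=P/V$. By Lemma 1, the truncation whp changes no sample, and it changes the mean by at most $V^{2-Q}$.

Finally, (6) with $\phi=1$ and Chebyshev's inequality give $|\hat q_\nu-q_\nu|\le(\theta^{k/2}+n^{-1/2})\log V$ whp. This difference multiplies $\frac Vn\sum_ia_ia_i^\top$, whose norm is $O(1)$. ∎

*Proof of Proposition 2.* By (9), degree $m$ contributes to $m_\nu$ the vector
$$b_m(\nu)\sqrt V\,L^{-m/2}\sum_{i=1}^m\frac{g'_{m-i}}{\sqrt{i!}}\,P\psi_i ,$$
of norm $O(\sqrt{V/L}\,\theta^{(m-1)/2})$. Thus $|m_\nu|^2=O(\theta^{k-1}V/L)$.

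With $T=\mathbf 1[y=\nu]-q_\nu$ and the features fixed,
$$\mathbb E|\hat m_\nu-m_\nu|^2=\frac{V^2}{nL}\big(\mathbb E[T^2|a|^2]-|\mathbb E[Ta]|^2\big)=\Theta\Big(\frac{V^2}{nL}\Big),$$
since $p_0\le|T|\le1$, $\mathbb E|a|^2=1-1/V$ and $|\mathbb E[Ta]|^2\le1/V$. This proves the ratio bound.

For $k=1$, we have $m_\nu=\sqrt{V/L}\,(b_1(\nu)\psi_1+o(1))$. The noise is of smaller order whp when $n/V\to\infty$. ∎

### A.5 Proof of Theorem 3

Put
$$\sigma_0=\ell^{-(k-2)/2}(\log V)^{-2k^2},\qquad\eta=\frac{\sigma_0}{\log V},\qquad t_*=\frac{5V\log V}\eta .$$
By Proposition 1 and the assumption on $n$, whp
$$\|\hat M_\nu-b_k(\nu)S\|\le\eta\quad\text{for all }\nu. \tag{11}$$
Since $S$ has rank at most $k-1$, at most $k-1$ eigenvalues of $\hat M_\nu$ exceed $\eta$ in absolute value. We work on the events (7) and (11).

*Step 1: the signal contains $\psi_1$.* We find a vector $x$ and a scalar $\sigma$ with
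$$|x|=1+o(1),\qquad|\sigma|\ge\sigma_0,\qquad|Sx-\sigma\psi_1|=o(|\sigma|). \tag{12}$$
For $k=2$, $S=\psi_1\psi_1^\top$ and we take $x=\psi_1$, $\sigma=1$. Let $k\ge3$.

Suppose first that $L\le\sqrt V(\log V)^{2k}$. Then $\omega$ is polylogarithmic and $L/\ell\le(\log V)^{4k}$. The only term of $S$ with $j=k-1$ has $i=1$. By (7) and (8), we may take $x=\psi_{k-1}$ and $\sigma=L^{1-k/2}/\sqrt{(k-1)!}$.

Suppose instead that $L>\sqrt V(\log V)^{2k}$. By (8),
$$g_{k-2}=\binom{L-2}{k-2}A_1^{k-2}+O(\omega^{k-3}),$$
and every other $g_m$ in $S$ is $O(\omega^{k-3})$. By (7), the ratio of $\omega^{k-3}$ to the displayed main term is $O((\log V)^{2k-5}\sqrt V/L)=o(1)$. Hence
$$S=\sigma\big(\psi_1\psi_1^\top+o(1)\big),\qquad\sigma=L^{1-k/2}g_{k-2}. \tag{13}$$
Here $\sigma$ has the sign of $\bar\xi^{\,k-2}$, and $|\sigma|=\Omega(\ell^{-(k-2)/2}(\log V)^{-(k-2)})$. Take $x=\psi_1$.

*Step 2: the empirical eigenspace contains $\psi_1$.* Fix $\nu$ with $b_k(\nu)\ne0$. Let $\Pi$ project onto the eigenvectors of $\hat M_\nu$ with absolute eigenvalue at least $2\eta$. By (11) and (12),
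$$|b_k(\nu)\sigma|\,|(I-\Pi)\psi_1|\le3\eta|x|+o(|\sigma|)=o(|\sigma|).$$
This proves the last statement of the theorem.

*Step 3: linearization.* The flow is
$$\dot w_j=\frac2n\sum_i\big\langle u_j,\ e_{y_i}-\operatorname{softmax}f(X_i)\big\rangle\,a_ia_i^\top w_j .$$
We have $|\operatorname{softmax}f(X_i)-\hat q|=O(L\|W\|_F^2)$. Writing $M_j=\pm\hat M_\nu$ when $u_j=\pm e_\nu$,
$$\dot w_j=\tfrac2VM_jw_j+O(L^2\|W\|_F^3).$$
Since $\|M_j\|=O(\theta^{(k-2)/2})$, the linear propagators on $[0,t_*]$ have norm at most $B=\exp((\log V)^{2k^2+k+1})$.

Whp $\|W(0)\|_F\le V\varepsilon$. As long as $\|W\|_F\le2BV\varepsilon$, Duhamel's formula bounds the deviation from the linear flow by $O(t_*BL^2(BV\varepsilon)^3)$. By the assumption on $\varepsilon$, this is at most $\varepsilon V^{-2}$. The norm bound therefore persists to $t_*$, and
$$w_j(t_*)/\varepsilon=V^{10M_j/\eta}\gamma_j+O(V^{-2}). \tag{14}$$
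The vectors $\gamma_j=w_j(0)/\varepsilon$ are standard Gaussian and independent of the data.

*Step 4: decoding.* Take $k-1$ rows sharing the same matrix $M=M_j$, and collect their vectors $\gamma_j$ as the columns of $\Gamma$. Let $U$ contain orthonormal eigenvectors for the $k-1$ largest eigenvalues of $M$. All other eigenvalues are at most $\eta$.

The matrix $U^\top\Gamma$ is standard Gaussian of fixed size. Whp, $\|(U^\top\Gamma)^{-1}\|\le V$ and $\|\Gamma\|\le V$.

Let $v=Ue_i$ have eigenvalue $\rho\ge2\eta$, and put $x'=(U^\top\Gamma)^{-1}e_i$. Then $\Gamma x'=v+v'$, with $v'\perp U$ and $|v'|\le V^2$. Combining the rows in (14) with coefficients $x'$ gives
$$V^{10\rho/\eta}\big(v+O(V^{-8})\big)+O(V^{-1}).$$
So $v$ is within $o(1)$ of the row span of $W(t_*)$. Using both signs of $u_j$ and Step 2, the same holds for $\psi_1=\xi/\sqrt V$. This gives $\lambda$.

Finally,
$$\mathbb E_X(\hat z-z)^2=V^{-1}|P(W^\top\lambda-\xi)|^2+\delta^2=o(1).$$
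Also $\mathbb E_Xz^2=O(1)$, and $p$ is bounded and continuous. Part (i) follows.

*Step 5: geometry.* If $L\le V^{1/2-c}$, then (8) gives $g_m=o(1)$ for $m\ge1$. Hence
$$L^{k/2-1}S=\sum_{i=1}^{k-1}\frac{\psi_i\psi_{k-i}^\top}{\sqrt{i!\,(k-i)!}}+o(1).$$
For orthonormal $\psi_i$, the nonzero eigenvalues of the sum are $\pm(i!(k-i)!)^{-1/2}$ for $1\le i<k/2$, together with $1/(k/2)!$ when $k$ is even. The largest is simple, with eigenvector $\psi_{\lfloor k/2\rfloor}+\psi_{\lceil k/2\rceil}$. If $L\ge V^{1/2+c}$, use (13), or $S=\psi_1\psi_1^\top$ when $k=2$.

Under the stated sign conditions, the top eigenvalue of $\langle u_j,b_k\rangle S$ is positive, with a gap of $\Omega(\sigma_0)\gg\eta$. By (7), (11) and standard eigenvector perturbation, the top eigenvector of $M_j$ is aligned with the claimed vector. Whp its inner product with $\gamma_j$ is at least $1/V$ in absolute value. In (14) it is amplified by a factor of at least $V^{10}$ relative to all other directions. This proves (ii) and (iii). ∎

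### A.6 Proof of Theorem 4

Put $f=\hat p-q_\nu$ and $T_0=\mathbf 1[y_0=\nu]-q_\nu$. It suffices to prove
$$(\mathbb EfT_0)^2\le C_1(D\theta)^k\,\mathbb Ef^2, \tag{15}$$
because completing the square then gives $\mathbb E(f-T_0)^2\ge\mathbb ET_0^2-C_1(D\theta)^k$.

*Step 1: reduction to cumulants.* Write $\mathbb E'$ for expectation given $X_0,\dots,X_n$ and $\delta$. Let $\chi_0=1,\chi_1,\dots,\chi_{|\mathcal Y|-1}$ be an orthonormal basis of $L^2(q)$. Put
$$h=p(\nu\mid\cdot)-q_\nu,\qquad h_r=\sum_{\nu'}\chi_r(\nu')\,p(\nu'\mid\cdot)\quad(r\ge1).$$
These functions have rank at least $k$ and, by Jensen's inequality, Gaussian $L^2$ norm at most one.

For $\mathbf r\in\{0,\dots,|\mathcal Y|-1\}^n$, let $|\mathbf r|$ be the size of its support. Write $\mathbf r'\le\mathbf r$ if $\mathbf r'$ arises by setting some entries of $\mathbf r$ to zero. Expand
$$f=\sum_{|\mathbf r|\le D}\hat f_{\mathbf r}\prod_i\chi_{r_i}(y_i),$$
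with coefficients depending on the sequences. Define
$$\mathfrak m_{\mathbf r}=\mathbb E'\prod_{i:\,r_i\ne0}h_{r_i}(z_i),\qquad\kappa_{\mathbf r}=\kappa\big(h(z_0),(h_{r_i}(z_i))_{i:\,r_i\ne0}\big),$$
where the cumulant is taken under $\mathbb E'$. The labels are independent given $(z_i)$, so the moment–cumulant formula gives
$$\mathbb E'[fT_0]=\sum_{\mathbf r}\hat f_{\mathbf r}\sum_{\mathbf r'\le\mathbf r}\kappa_{\mathbf r'}\,\mathfrak m_{\mathbf r-\mathbf r'} .$$

Since $p(\cdot\mid z)\ge p_0q$, we may generate the labels as follows. Draw independent $B_i\sim\mathrm{Bernoulli}(p_0)$ and $y_i'\sim q$. If $B_i=1$, set $y_i=y_i'$. Otherwise draw $y_i$ from $(p(\cdot\mid z_i)-p_0q)/(1-p_0)$.

The variables
$$U_{\mathbf r}=\prod_{i:\,r_i\ne0}p_0^{-1/2}B_i\,\chi_{r_i}(y_i')$$
are orthonormal. Computing one sample at a time,
$$\mathbb E'[fU_{\mathbf r'}]=p_0^{|\mathbf r'|/2}\sum_{\mathbf r\ge\mathbf r'}\hat f_{\mathbf r}\,\mathfrak m_{\mathbf r-\mathbf r'} .$$
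Thus $\mathbb E'[fT_0]=\sum_{|\mathbf r|\le D}p_0^{-|\mathbf r|/2}\kappa_{\mathbf r}\,\mathbb E'[fU_{\mathbf r}]$. By Cauchy–Schwarz and Bessel's inequality,
$$(\mathbb E'[fT_0])^2\le\Xi\cdot\mathbb E'f^2,\qquad\Xi=\sum_{|\mathbf r|\le D}p_0^{-|\mathbf r|}\kappa_{\mathbf r}^2. \tag{16}$$

*Step 2: averaging over the sequences.* For $i\ne j$,
$$\mathbb E[\Delta_{ij}^2\mid X_j]=|a_j|^2/V.$$
On $\mathcal E$, every $|a_j|^2\le2$. Bound $\mathbf 1_{\mathcal E}$ by $\prod_j\mathbf 1[|a_j|^2\le2]$ and integrate out leaves one at a time. For any tree $T$ with $s$ edges, this gives
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\prod_{\{i,j\}\in T}\Delta_{ij}^2\Big]\le(2/V)^s .$$

There are $(s+1)^{s-1}$ trees on $s+1$ vertices. If $c_1\le1/32$, Lemma 2 applies on $\mathcal E$ whenever $|\mathbf r|=s\le D$. With Cauchy–Schwarz over the trees,
$$\mathbb E[\mathbf 1_{\mathcal E}\kappa_{\mathbf r}^2]\le\big(C_k^2(2D\theta)^k\big)^{s+1}(s+1)^{2s-2}\Big(\frac2{V\theta^2}\Big)^s .$$
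For $s\ge1$ there are at most $(en|\mathcal Y|/s)^s$ indices with $|\mathbf r|=s$, and $(s+1)^2/s\le4D$. For a constant $C'$, therefore,
$$\mathbb E[\mathbf 1_{\mathcal E}\Xi]\le C'(D\theta)^k\sum_{s=0}^D\Big(\frac{C'nD^{k+1}\theta^{k-2}}V\Big)^s\le2C'(D\theta)^k,$$
provided $c_1\le1/(2C')$.

Finally, (16), Cauchy–Schwarz and $|T_0|\le1$ give
$$|\mathbb EfT_0|\le(\mathbb Ef^2)^{1/2}\Big(\mathbb E[\mathbf 1_{\mathcal E}\Xi]^{1/2}+\mathbb P(\mathcal E^c)^{1/2}\Big).$$
Lemma 1 with $Q=k$ gives $\mathbb P(\mathcal E^c)\le\theta^k$. This proves (15). ∎
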